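\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Which Constant Beyond the Horizon?\\ Uniqueness and Complexity of Bounded Foresight Equilibrium in Competitive Industries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $N$-Bounded Foresight Equilibrium ($N$-BFE) of Islah and Light, agents forecast the economy for $N$ periods and replace its later path by a constant, whose choice is left to the modeler. We ask which choices preserve uniqueness and tractability in one-good competitive industries, where the rational expectations equilibrium solves a concave program. Among continuous rules that compute the constant from total output along a history and its continuations, we characterize those that give a unique equilibrium forecast in every industry. Exactly one of them is correct whenever future output is constant. It uses the discounted average of the output that firms' own plans generate beyond the horizon. Every rule that uses only the foresight window and responds to its forecasts creates multiple equilibria in some industry. For averaging rules, linear demand and supply-side shocks, we prove a dichotomy. If an explicit condition on the weights holds, an $N$-BFE of a finite industry can be computed in polynomial time. Otherwise exact computation is PPAD-hard when the shock process is part of the input, even in industries whose rational expectations equilibrium is computable in polynomial time. Both rules suggested by Islah and Light are on the hard side for every $N\ge1$.
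\end{abstract}

\section{Introduction}

A firm that invests in a large industry needs a view of future prices. These prices depend on the distribution of its competitors' states, which responds to aggregate shocks and to the competitors' own views. Rational expectations ask the firm to get this distribution right after every history of shocks. \citet{Moll} argues that this asks too much both of the agents and of the economist who solves the model.

\citet{IL} propose the $N$-Bounded Foresight Equilibrium ($N$-BFE) as a tractable alternative. Agents have model-consistent forecasts for $N$ periods and treat the population state as constant afterwards. The definition does not say which constant. Its authors suggest the last state of the foresight window or the average over the window, and their simulations use the last state. They prove an existence theorem and compare equilibria numerically across horizons. Such comparisons are easiest to interpret when each horizon has one equilibrium.

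This paper asks which rules for choosing the constant keep a well-behaved economy well behaved. We study one-good competitive industries with heterogeneous firms and aggregate shocks. This class contains both industry models of \citet{IL}. Under rational expectations its equilibrium prices are unique and come from maximizing surplus, as in \citet{LP}. Any multiplicity is therefore the work of the rule.

Our first result is a characterization. We allow any continuous rule that computes the constant from total output along the relevant history and its continuations. For every discount factor, shock process and horizon, Theorem~\ref{T1} shows that the equilibrium forecast is unique in all industries if and only if the constant depends only on today's output and, monotonically, on the discounted average of the output that firms plan to produce \emph{after} the horizon. In particular, the constant cannot respond to the $N$ forecasts in the window. If the rule must also be correct when future output is constant, only the discounted average itself remains. We call it the \emph{annuity rule}.

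Our second result concerns computation. Take linear demand, shocks to technology and costs, and a rule that averages output over dates. Theorem~\ref{T2} gives an exact condition on the weights. When it holds, an $N$-BFE of a finite industry is computable in polynomial time. When it fails, the equilibria can reproduce the solutions of any linear complementarity problem on a cube, and finding one exactly is PPAD-hard. The hard industries have many aggregate states, but their rational expectations equilibria are computable in polynomial time. So with the last-state rule, one period of foresight can be harder to solve than unlimited foresight.

Our third result shows that multiplicity also arises with a standard investment technology. In the capacity model of \citet{IL}, the last-state rule gives at most one equilibrium forecast when $N=1$. When $N=2$ it gives several for some parameters, even with linear demand and no aggregate shocks.

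The annuity rule has precedents. It is the market counterpart of the dual equilibrium method of \citet{Grinold}, which corrects end effects in planning models by restricting prices after the horizon and aggregating later periods with discount weights. It is also a discounted analogy-based expectation in the sense of \citet{Jehiel}. That it gives uniqueness follows from the usual monotonicity argument \citep{LL}. Our contribution is the converse and the dichotomy. The first step of the converse adapts Scarf's observation that a violation of the weak axiom can be turned into multiple equilibria by a suitable technology \citep[see][]{Kehoe}.

In the mean field literature, \citet{LW} give conditions for a unique stationary equilibrium. \citet{CTZ} and \citet{ABS1} approximate infinite-horizon equilibria by finite-horizon ones, and \citet{ABS2} compute finite-horizon equilibria under monotonicity. Our results show that freezing the last forecast can destroy monotonicity even when the primitives have it. \citet{YGH} prove PPAD-hardness for finite-horizon mean field games whose payoffs need not be monotone. \citet{KS} prove it for limited lookahead in extensive-form games with an arbitrary evaluation function. Here firms interact only through a downward-sloping demand curve, and continuation values are computed from their true payoffs.

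We begin with an example. Section~\ref{S:model} contains the model and the characterization, Section~\ref{S:app} the other two results, and Section~\ref{S:err} an error bound for the annuity rule.

\section{Foresight in a Retooling Industry}

There are no aggregate shocks, the discount factor is $1/2$, and inverse demand is $P(Q)=8-Q$. Each firm produces $2$ units per period. At date $0$ it may pay $13/2$ to retool, in which case it produces $1$ unit at date $1$ and $5$ units at every later date. If it expects the price $p_1$ at date $1$ and $p^C$ afterwards, its gain from retooling is
\[
-\tfrac12p_1+\tfrac32p^C-\tfrac{13}{2}.
\]
Let $y$ be the share of firms that retool, so that $p_1=6+y$.

\subsection{Infinite Foresight}

With rational expectations $p^C=6-3y$, and the gain is $-\frac12-5y$. No firm retools, and the industry stays where it is.

\subsection{One Foresight}

With one period of foresight and the last-state rule, $p^C=p_1$ and the gain is $y-\frac12$. There are now three equilibria: $y=0$, $y=\frac12$ and $y=1$. In the last of them, retooling causes a shortage at date $1$. Firms foresee the shortage and project its high price into the indefinite future, and this justifies the retooling. The rule has turned competitors' investments from substitutes into complements.

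The annuity rule instead sets the constant equal to the discounted average of output from date $2$ on, which is $2+3y$. It restores the unique outcome $y=0$.

\section{Model}\label{S:model}

We specialize the model of \citet{IL} to price-taking firms, and we widen the set of ways to choose the constant.

\textit{Time.} Dates are $t=0,1,\ldots$, and the discount factor is $\beta\in(0,1)$. Date $0$ is the date at which the forecast is formed.

\textit{Aggregate states.} The aggregate state $z_t$ is a Markov chain on a finite set $Z$ with a given initial state. It scales demand by a factor $\xi(z_t)>0$. We call $\beta$, the chain and $\xi$ the \emph{environment}. A \emph{history} is a sequence $g=(z_0,\ldots,z_k)$ of positive probability. Its date is $|g|=k$ and its weight is
\[
\mu_g=\beta^k\Pr(g)\,\xi(z_k).
\]
We write $g\succ h$ if $g$ strictly extends $h$, and $h^k$ for the part of $h$ up to date $k$.

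\textit{Firms.} There is a unit mass of firms. A firm has a state $x$ in a finite set $X$ and produces $q(x)>0$. The initial distribution of states is given. A firm that takes action $a\in A$ pays $c(x,z,a)$ and moves to $x'$ with probability $K(x'\mid x,a,z')$, where $z'$ is the next aggregate state.

\textit{Payoff.} When total output is $Q$, the firm earns $\xi(z)P(Q)q(x)-c(x,z,a)$. An \emph{industry} consists of $X,A,K,c,q,P$ and the initial distribution. We maintain the following assumption.

\begin{assumption}
The set $A$ is a compact metric space, and $K$ and $c$ are continuous in $a$. Inverse demand $P:(0,\infty)\to\mathbb R$ is continuous and strictly decreasing.
\end{assumption}

The capacity model of \citet{IL}, with positive capacities, has this form with $\xi(z)=z$. So does their quality ladder model, where $q(x)=(x+1)^{\theta_1}$ and $P(Q)=\tilde c/Q$.

\textit{Policies.} A policy $\sigma$ chooses actions, possibly at random, as a function of the aggregate history and the firm's own history. Let $Q^\sigma_g$ be its expected output given $g$, and let $C^\sigma$ be its expected discounted cost. If all firms use $\sigma$, then $Q_g^\sigma$ is total output. Given a forecast $F=(F_g)$ of total output, $\sigma$ is \emph{optimal} if it maximizes
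\[
\sum_g\mu_gP(F_g)Q^\sigma_g-C^\sigma .
\]
This agrees with optimality in every state, up to choices in states that are never reached.

\subsection{Continuation Rules}

Fix a horizon $N\ge0$, and call the histories of date $N$ \emph{leaves}. An \emph{output array} is a family $Q=(Q_g)$ with values in a compact subinterval of $(0,\infty)$. Its value at date $0$ is $Q_0$.

\begin{definition}
A \emph{continuation rule} assigns to each leaf $h$ and output array $Q$ a number $R_h(Q)>0$. This number depends only on $Q_{h^0},\ldots,Q_{h^N}$ and $(Q_g)_{g\succ h}$. It is continuous under pointwise convergence of arrays with values in a common compact subinterval of $(0,\infty)$.
\end{definition}

The rule turns an array $Q$ into the forecast
\[
F_g(Q)=\begin{cases}Q_g&\text{if }|g|\le N,\\ R_h(Q)&\text{if }g\succ h\text{ for a leaf }h.\end{cases}
\]

\begin{definition}
An \emph{$N$-BFE} is a policy $\sigma$ that is optimal given $F(Q^\sigma)$. We call $F(Q^\sigma)$ its \emph{equilibrium forecast}. A \emph{rational expectations equilibrium} is a policy $\sigma$ that is optimal given $Q^\sigma$.
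\end{definition}

A \emph{window rule} is one that ignores dates after $N$. The last-state rule $R_h(Q)=Q_h$ and the window average are examples. For them our definition is that of \citet{IL}, with randomization allowed. The \emph{annuity rule} is $R_h(Q)=\bar Q_h$, where
\[
\bar Q_h=\frac1{B_h}\sum_{g\succ h}\mu_gQ_g,\qquad B_h=\sum_{g\succ h}\mu_g .
\]
Under this rule firms still hold one number per leaf, and computing it requires no further branching. Given a stationary policy for the frozen problem, $\bar Q_h$ comes from a linear system in $|X||Z|$ unknowns, namely policy evaluation with reward $\xi(z)q(x)$.

\subsection{Rules that Preserve Uniqueness}

We now state the characterization. Proofs of all theorems and propositions are in the Appendix.

\begin{theorem}\label{T1}
Fix an environment, a horizon $N\ge0$ and a continuation rule $R$. The following are equivalent.
\begin{enumerate}
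\item[(a)] Every industry has exactly one equilibrium forecast.
\item[(b)] For every leaf $h$ there is a function $\varphi_h$, nondecreasing in its second argument, such that $R_h(Q)=\varphi_h(Q_0,\bar Q_h)$ for all $Q$.
\end{enumerate}
If (b) fails, there is an industry in which firms make a single binary choice, each option is strictly optimal when all firms take it, and the two equilibrium forecasts differ.
\end{theorem}

Say that a rule is \emph{correct on constant paths} if $R_h(Q)=u$ whenever $Q_g=u$ for all $|g|\ge1$. The last-state rule has this property for $N\ge1$. Under (b), the property says that $\varphi_h(Q_0,u)=u$. Also, a window rule can satisfy (b) only if $\varphi_h$ ignores its second argument. This gives the following.

\begin{corollary}
(i) The annuity rule is the only continuation rule that is correct on constant paths and gives a unique equilibrium forecast in every industry.

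(ii) A window rule gives a unique equilibrium forecast in every industry if and only if each $R_h$ depends on $Q_0$ alone.
\end{corollary}

One might expect that a small weight on the window is harmless, because falling demand inside the window pushes toward uniqueness. For a given linear demand curve this can be true, as we show next. It fails across all demand curves because demand can be much steeper at the constant than at the outputs in the window. The proof uses this freedom, and then rules out nonlinear rules that stay equal to a window forecast over some range.

\section{Applications}\label{S:app}

\subsection{Averaging Rules with Linear Demand}

In this subsection $N\ge1$, $P(Q)=\alpha-\gamma Q$ with $\gamma>0$, and $\xi\equiv1$. Aggregate shocks thus act on technology and costs. An \emph{averaging rule} has weights $\omega_k\ge0$ that sum to one, and sets
\[
R_h(Q)=\sum_{k=0}^N\omega_kQ_{h^k}+\sum_{k>N}\omega_k\sum_{g\succ h,\ |g|=k}\Pr(g\mid h)\,Q_g .
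\]
Let $\tau=\sum_{k>N}\omega_k$ and $B=\beta^{N+1}/(1-\beta)$. The relevant condition is
\begin{equation}\label{C}
\omega_k=\frac{\tau\beta^k}{B}\ \text{ for all }k>N,\qquad\text{and}\qquad B\sum_{k=1}^N\frac{\omega_k^2}{\beta^k}\le4\tau .
\end{equation}
For the computational statements, $N$, $\beta$ and the weights are fixed and rational. The input is a shock process and an industry with finitely many actions, both with rational data. The output is an exact equilibrium policy.

\begin{theorem}\label{T2}
Consider an averaging rule with $N\ge1$, linear demand and $\xi\equiv1$.

(i) If \eqref{C} holds, an $N$-BFE exists and can be computed in polynomial time. If the inequality in \eqref{C} is also strict, the equilibrium forecast is unique.

(ii) Suppose \eqref{C} fails. Given any $M\in\mathbb Q^{n\times n}$ and $\eta\in\mathbb Q^n$, one can construct in polynomial time a shock process with $O(n^2)$ states and an industry with $n$ types of firms, whose only decision is whether to adopt a project at date $0$. The adoption shares of its $N$-BFE are exactly the vectors $y\in[0,1]^n$ such that, for all $i$,
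\begin{equation}\label{box}
y_i=1\ \text{ if }(My)_i<\eta_i,\qquad y_i=0\ \text{ if }(My)_i>\eta_i .
\end{equation}
Computing an $N$-BFE of these industries is PPAD-hard, while a rational expectations equilibrium can be computed in polynomial time.
\end{theorem}

PPAD-hardness means that a polynomial algorithm for this problem would give one for Nash equilibria of all two-player games. Part (ii) also shows how large the multiplicity can be. With $M=-I$ and $\eta_i=-\frac12$, the equilibrium shares are the $3^n$ points of $\{0,\frac12,1\}^n$.

The last-state rule and the window average have $\tau=0$, so both violate \eqref{C}. A rule that puts weight $1-\tau$ on the last state and $\tau$ on $\bar Q_h$ satisfies \eqref{C} exactly when
\[
\tau\ge\frac{1-\sqrt{1-\beta}}{1+\sqrt{1-\beta}} .
\]
This threshold does not fall as $N$ grows. At $\beta=0.925$, the value in the capacity simulations of \citet{IL}, it is about $0.57$.

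\begin{remark}
Part (ii) does not rest on randomization. Build the industry for the matrix $M-I$. Let a firm choose its adoption probability $a\in[0,1]$, and add the cost $a^2/2$ in every state. Optimal actions are then unique, as in the existence theorem of \citet{IL}. Type $i$ chooses the projection of $y_i+\eta_i-(My)_i$ on $[0,1]$, so the equilibria are again the solutions of \eqref{box}.
\end{remark}

\subsection{Capacity Competition}

In the capacity model of \citet{IL}, firms move on a ladder $X=\{0,\ldots,\bar x\}$ and $q$ is increasing. An investment $a\in[0,\bar a]$ costs $da$, where $d>0$, and adds one rung with probability $a/(1+a)$. Independently, depreciation removes one rung with probability $\delta\in(0,1)$. We truncate the net move at the ends of the ladder.

Investment here never lowers a firm's capacity, so the mechanism of the retooling example is absent. This protects the last-state rule for one period of foresight, but not for two.

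\begin{proposition}\label{P1}
Consider the capacity model with the last-state rule.

(i) If $N=1$, there is at most one equilibrium forecast, for every environment and demand curve.

(ii) If $N=2$, there is an instance with eight rungs, linear demand and no aggregate shocks that has two equilibria with different investments at date $0$ and different prices at date $1$.
\end{proposition}

In the instance, one group of firms adds output mostly at date $1$ and beyond the horizon, and another adds relatively more at date $2$. When the first group invests in place of the second, the date-$2$ price rises. The rule extends that price to all later dates, which favors the first group. The parameters are extreme, and we do not claim that the calibration of \citet{IL} has multiple equilibria.

\section{Foresight Error}\label{S:err}

\citet{IL} compare bounded foresight to lookahead in dynamic optimization. Under the annuity rule the equilibrium does solve an optimization problem. Let $U$ be an antiderivative of $P$, let $F$ be the forecast map of the annuity rule with horizon $N$, and set
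\[
J_N=\max_\sigma\ \sum_g\mu_gU\big(F_g(Q^\sigma)\big)-C^\sigma .
\]
Define $J_\infty$ in the same way with $F(Q)=Q$. It is the maximal total surplus. The next result adapts to our setting the bounding idea behind the method of \citet{Grinold}.

\begin{proposition}\label{P2}
Under the annuity rule, the $N$-BFE are exactly the policies that attain $J_N$. The sequence $J_N$ is nonincreasing and converges to $J_\infty$. Suppose also that $P(Q)=\alpha-\gamma Q$. Let $Q^N$ and $F^N$ be the output and forecast of an $N$-BFE, and let $Q^*$ be the rational expectations output. Then
\[
\sum_g\mu_g(F^N_g-Q_g^*)^2\ \le\ \frac2\gamma\,(J_N-J_\infty)\ \le\ \sum_{|g|>N}\mu_g(Q^N_g-F^N_g)^2 .
\]
\end{proposition}

The distance from the forecast to rational expectations thus has a bound that never increases with foresight. The last expression is $O(\beta^N)$ and can be evaluated from the $N$-BFE alone. This error concerns the forecast made at one date. It differs from the error measured by \citet{IL}, which compares the forecast with the path realized after firms plan again.

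\section{Conclusion}

The constant that agents assume beyond their horizon decides whether bounded foresight inherits the good properties of a competitive industry. Rules that extrapolate from the window can create multiple equilibria, and the two standard ones can turn a concave program into a PPAD-hard problem. Among the rules we consider, only the annuity rule is both correct on constant paths and free of multiplicity in every industry.

Our arguments use the fact that firms' payoffs are linear in prices. They do not cover Krusell--Smith economies, where prices have income effects. We also leave open how the choice of rule affects the volatility of the realized path.

\appendix
\section{Appendix}

We use two tools throughout.

\textit{Occupation measures.} The following description is standard \citep[see][]{Altman}. Record a firm's position as $(g,x)$ up to date $N$, and as $(h,z,x)$ afterwards, where $h$ is the leaf it has passed. This is a Markov decision process with a finite state set $S$, a kernel $\tilde K$ and an initial law $\nu$. The discounted occupation measure $m\ge0$ of any policy on $S\times A$ satisfies
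\begin{equation}\label{flow}
m(j,A)=\nu(j)+\beta\sum_{i\in S}\int_A\tilde K(j\mid i,a)\,m(i,da),\qquad j\in S.
\end{equation}
Conversely, a nonnegative solution $m$ is the occupation measure of the policy that draws actions from $m(i,\cdot)/m(i,A)$ whenever $m(i,A)>0$. The reason is that, given this policy, \eqref{flow} determines the state marginal uniquely. The set $\mathcal M$ of nonnegative solutions is convex and weakly compact. The cost $C$, the outputs $Q_g$ with $|g|\le N$, and the averages $\bar Q_h$ are continuous linear functions of $m$.

\textit{Comparing two arrays.} For arrays with $Q_0=Q_0'$, let
\begin{align}
D(Q,Q')&=\sum_g\mu_g\big[P(F_g(Q))-P(F_g(Q'))\big](Q_g-Q'_g)\notag\\
&=\sum_{|g|\le N}\mu_g\big[P(Q_g)-P(Q'_g)\big](Q_g-Q_g')\notag\\
&\qquad+\sum_{h}B_h\big[P(R_h(Q))-P(R_h(Q'))\big](\bar Q_h-\bar Q'_h).\label{D}
\end{align}
If $Q$ and $Q'$ are the outputs of two $N$-BFE, adding their optimality inequalities gives $D(Q,Q')\ge0$. The next lemma is a converse.

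\begin{lemma}\label{L1}
Suppose $D(Q,Q')>0$ for some demand curve $P$ and arrays with $Q_0=Q'_0$. Then there is an industry as in the last sentence of Theorem~\ref{T1}.
\end{lemma}

\begin{proof}
Replace $Q_g$ and $Q'_g$ by $Q_0$ for $|g|>T$. By \eqref{D} and continuity, $D$ stays positive if $T$ is large.

All firms start in one state, with output $Q_0$, and choose $a\in\{0,1\}$. At a history $g$ with $1\le|g|\le T$, a firm's state is $(a,g)$. Its output is $Q_g$ if $a=1$ and $Q'_g$ if $a=0$. After date $T$ it enters an absorbing state with output $Q_0$. Actions after date $0$ have no effect and no cost.

Let $G$ be the revenue advantage of option $1$ under the forecast $F(Q)$. Under $F(Q')$ the advantage is $G-D$. Let the cost of option $1$ minus the cost of option $0$ be $G-D/2$. Each option is then strictly optimal when all firms take it. The forecasts differ because $D\ne0$.
\end{proof}

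\begin{proof}[Proof of Theorem~\ref{T1}]
Assume (b). Each $\varphi_h$ is continuous because $R_h$ is. Let $U$ and $\Phi_h$ be antiderivatives of $P$ and of $P(\varphi_h(Q_0,\cdot))$. Both are concave, and
\begin{equation}\label{pot}
\sum_{|g|\le N}\mu_gU(Q_g)+\sum_hB_h\Phi_h(\bar Q_h)-C
\end{equation}
attains its maximum on $\mathcal M$. By concavity, $m$ is a maximizer if and only if it maximizes the linearization of \eqref{pot} at $m$. Up to a constant, this linearization is the firm's payoff under the forecast generated by $m$. The maximizers are therefore exactly the $N$-BFE, and one exists.

For two equilibria we have $D\ge0$, while every term of \eqref{D} is nonpositive. So all terms vanish. Hence $Q_g=Q'_g$ for $|g|\le N$. If $R_h(Q)\ne R_h(Q')$, then $\bar Q_h-\bar Q_h'$ is nonzero with the same sign, and the term for $h$ is negative. Thus the forecasts agree, which proves (a).

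For the converse, Lemma~\ref{L1} lets us assume that $D\le0$ for all demand curves and all arrays with $Q_0=Q'_0$. We derive (b) in three steps.

\textit{Step 1: threshold demand.} Fix $y>0$. The demand curves $u\mapsto1/(1+e^{n(u-y)})$ converge pointwise to the function that equals $1$ below $y$, $\frac12$ at $y$, and $0$ above $y$. Since \eqref{D} is a finite sum, $D\le0$ also holds for this limit.

Fix a leaf $h$ and a value of $Q_0$. Write $R_h(Q)=r(w,v)$, where $w=(Q_{h^1},\ldots,Q_{h^N})$ and $v=(Q_g)_{g\succ h}$, and write $\bar v=\bar Q_h$. Compare two arrays that differ only in $(w,v)$. The terms of the other leaves in the second sum of \eqref{D} vanish. We obtain
\begin{equation}\label{star}
r(w,v)>y>r(w',v')\quad\Longrightarrow\quad B_h(\bar v'-\bar v)\le\sum_{k:\ y\in[w_k,w_k']}\mu_{h^k}|w_k-w'_k| .
\end{equation}
Here $[u,u']$ is the closed interval between $u$ and $u'$, in either order.

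\textit{Step 2: later dates enter only through $\bar v$.} With $w=w'$, \eqref{star} shows that $\bar v<\bar v'$ implies $r(w,v)\le r(w,v')$. Adding $\varepsilon$ to every entry of $v'$ and letting $\varepsilon\downarrow0$ extends this to $\bar v\le\bar v'$. Hence $r(w,v)=f(w,\bar v)$, with $f$ nondecreasing in $\bar v$. Evaluating $r$ at constant $v$ shows that $f$ is continuous.

\textit{Step 3: the window does not enter.} Fix $k$ and all coordinates of $w$ other than $u=w_k$, and write $f(u,\bar v)$. For $\bar v'>\bar v$, \eqref{star} gives
\begin{equation}\label{star2}
f(u,\bar v)>y>f(u',\bar v')\quad\Longrightarrow\quad y\in[u,u']\ \text{ and }\ B_h(\bar v'-\bar v)\le\mu_{h^k}|u-u'| .
\end{equation}

We first claim that $f(\cdot,\bar v)$ is constant near any $u$ with $f(u,\bar v)\ne u$. Take an open interval $I$ around $u$ that is disjoint from the interval $f(I,\bar v)$. Suppose $f(u_1,\bar v)>y>f(u_2,\bar v)$ with $u_1,u_2\in I$. Then $y\notin I$. By continuity, $y>f(u_2,\bar v')$ for some $\bar v'>\bar v$. Now \eqref{star2} gives $y\in I$, a contradiction.

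We next claim that if $f(\cdot,\bar v)$ is not constant, then $f(y,\bar v)=y$ for every $y$ in its range. The set $\{u:f(u,\bar v)=y\}$ is a nonempty, closed and proper subset of $(0,\infty)$, so it contains a boundary point $u$. The function is not constant near $u$. By the first claim, $u=f(u,\bar v)=y$.

Now suppose $f(\cdot,\bar v)$ is not constant. By continuity we can fix $\bar v'>\bar v$ such that the ranges of $f(\cdot,\bar v)$ and $f(\cdot,\bar v')$ share a nonempty open interval. By the second claim both functions are the identity on it. For any $u>y>u'$ in this interval, \eqref{star2} gives
\[
B_h(\bar v'-\bar v)\le\mu_{h^k}(u-u').
\]
This is false when $u-u'$ is small. So $f$ is constant in each coordinate of $w$, and (b) holds.
\end{proof}

For Theorem~\ref{T2}, consider finitely supported sequences $v=(v_k)_{k\ge1}$, and let $e_k$ be the $k$th unit vector. Define
\[
\Omega(v)=\sum_{k\ge1}\omega_kv_k,\qquad\Lambda(v)=\sum_{k>N}\beta^kv_k,\qquad b(v,w)=\sum_{k=1}^N\beta^kv_kw_k+\Omega(v)\Lambda(w).
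\]
When total output rises by $v$, the perceived value of an output stream $w$ falls by $\gamma\,b(v,w)$. We will use the identity
\begin{align}
&\sum_{k=1}^N\beta^kv_k^2+B\bar v\Big(\sum_{k=1}^N\omega_kv_k+\tau\bar v\Big)\notag\\
&\qquad=\sum_{k=1}^N\beta^k\Big(v_k+\frac{B\omega_k\bar v}{2\beta^k}\Big)^2+B\bar v^2\Big(\tau-\frac B4\sum_{k=1}^N\frac{\omega_k^2}{\beta^k}\Big),\label{sq}
\end{align}
which holds for all real $v_1,\ldots,v_N,\bar v$.

\begin{lemma}\label{L2}
Suppose \eqref{C} fails. There is a finite set $\mathcal V$ of finitely supported rational sequences with the following property. For any $M\in\mathbb Q^{n\times n}$, one can compute in polynomial time rationals $\rho_1,\ldots,\rho_L>0$, with $1\le L=O(n^2)$, and sequences $v_i^\ell\in\mathcal V$ such that
\[
M_{ij}=\sum_{\ell=1}^L\rho_\ell\,b(v_j^\ell,v_i^\ell)\qquad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
We first show that $b(v,v)<0$ for some $v$. Suppose not. On sequences supported after date $N$ we have $b(v,v)=\Omega(v)\Lambda(v)$. If such a sequence had $\Lambda(v)=0$ and $\Omega(v)<0$, then $v+\varepsilon e_{N+1}$ would give a negative value for small $\varepsilon>0$. So on these sequences $\Omega$ vanishes on the kernel of $\Lambda$ and is a multiple of $\Lambda$. This is the first part of \eqref{C}. For general $v$, $b(v,v)$ then equals \eqref{sq} with $\bar v=\Lambda(v)/B$. Since $v_1,\ldots,v_N,\bar v$ can be chosen freely, the second part of \eqref{C} follows too, a contradiction.

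So there is a rational $u^-$ with $b(u^-,u^-)<0$. For $u^+=e_1$ we have $b(u^+,u^+)=\beta>0$. The form $b$ is not symmetric. Otherwise $b(v,e_{N+1})=b(e_{N+1},v)$ would give $\Omega=\omega_{N+1}\beta^{-N-1}\Lambda$, and so $b(v,v)\ge0$ for all $v$. Choose unit vectors $v,w$ with $b(v,w)>b(w,v)$, and let $\mathcal V=\{0,u^-,u^+,v,w\}$.

Assigning a sequence $v_i\in\mathcal V$ to each index $i$ gives a matrix $(b(v_j,v_i))_{ij}$, which we call a block. Assign $v$ to $j$, $w$ to $i\ne j$, and $0$ to the other indices. The antisymmetric part of this block is a positive multiple of $e_ie_j^\top-e_je_i^\top$. A nonnegative combination of these blocks therefore has the same antisymmetric part as $M$.

The remainder is symmetric, so it is a linear combination of the matrices $e_ie_i^\top$ and $(e_i+e_j)(e_i+e_j)^\top$. Assigning $u^+$ to $i$ alone, or to both $i$ and $j$, gives positive multiples of these matrices. Using $u^-$ gives negative multiples. Hence $M$ is a nonnegative combination of $O(n^2)$ blocks, with explicit rational coefficients. Drop the blocks with coefficient zero, and add the zero block if none remain.
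\end{proof}

We use two published results. A convex quadratic program with rational data can be solved exactly in polynomial time \citep{KTK}. Computing a Nash equilibrium of a two-player game with rational payoffs is PPAD-complete \citep{CDT}.

\begin{proof}[Proof of Theorem~\ref{T2}]
(i) Under \eqref{C} we have $R_h(Q)=\sum_{k\le N}\omega_kQ_{h^k}+\tau\bar Q_h$ and $B_h=B\Pr(h)$. With finitely many actions, $\mathcal M=\{m\ge0:Em=\nu\}$ is a polytope of polynomial size. The payoff of $m'$ under the forecast generated by $m$ is $\langle r-Gm,m'\rangle$, where $r$ is a fixed vector and
\[
\langle Gm,m'\rangle=\gamma\sum_h\Pr(h)\Big[\sum_{k=1}^N\beta^kQ_{h^k}Q'_{h^k}+B\bar Q_h'\Big(\sum_{k=1}^N\omega_kQ_{h^k}+\tau\bar Q_h\Big)\Big].
\]
Here the unprimed and primed quantities are the linear functions of $m$ and $m'$ described above. By \eqref{sq}, $\langle Gm,m\rangle\ge0$ for every vector $m$.

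An equilibrium is an $m\in\mathcal M$ that maximizes $\langle r-Gm,\cdot\rangle$ on $\mathcal M$. One exists by Kakutani's theorem. By linear programming duality, $m$ is an equilibrium if and only if there are $\lambda^+,\lambda^-$ such that $x=(m,\lambda^+,\lambda^-)$ satisfies $x\ge0$, $Hx+l\ge0$ and $x^\top(Hx+l)=0$, where
\[
H=\begin{pmatrix}G&E^\top&-E^\top\\-E&0&0\\E&0&0\end{pmatrix},\qquad l=\begin{pmatrix}-r\\ \nu\\-\nu\end{pmatrix}.
\]
Since $x^\top Hx=\langle Gm,m\rangle\ge0$, minimizing $x^\top(Hx+l)$ subject to the two inequalities is a convex quadratic program. Its value is zero, so solving it gives an equilibrium in polynomial time.

For two equilibria, $D\ge0$ reads $\langle G(m-m'),m-m'\rangle\le0$. If the inequality in \eqref{C} is strict, \eqref{sq} is positive definite. The window outputs and the averages $\bar Q_h$ then agree, and so do the forecasts.

(ii) Apply Lemma~\ref{L2} and let $\rho=\sum_\ell\rho_\ell$. The aggregate state starts at $0$, moves to $\ell$ with probability $\rho_\ell/\rho$, and stays there. Each type has mass $1/n$. Choose an integer $Q_0$ larger than the absolute value of every entry of every sequence in $\mathcal V$. All firms produce $Q_0$ at date $0$, and a firm that does not adopt produces $Q_0$ forever. A firm of type $i$ that adopts produces $Q_0+v_{i,k}^\ell$ at date $k\ge1$ in state $\ell$. This needs $O(nL)$ individual states. Let $\gamma=n\rho$ and $\alpha=2\gamma Q_0$.

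Given adoption shares $y$, total output in state $\ell$ differs from $Q_0$ by the sequence $\frac1n\sum_jy_jv_j^\ell$. The perceived revenue gain from adoption for type $i$ is therefore
\[
\kappa_i-\frac\gamma n\sum_\ell\frac{\rho_\ell}\rho\sum_jy_j\,b(v_j^\ell,v_i^\ell)=\kappa_i-(My)_i,
\]
where $\kappa_i=P(Q_0)\sum_\ell(\rho_\ell/\rho)\sum_k\beta^kv_{i,k}^\ell$. Let the cost of adopting minus the cost of not adopting be $\kappa_i-\eta_i$. The net gain is $\eta_i-(My)_i$, so the equilibria are the solutions of \eqref{box}.

Under rational expectations the same calculation applies with $\sum_{k\ge1}\beta^kv_kw_k$ in place of $b(v,w)$. The net gain is $\eta_i-(M^*y)_i$ for a symmetric positive semidefinite matrix $M^*$. The equilibria are the maximizers of $\eta^\top y-\frac12y^\top M^*y$ on the cube, and one can be found in polynomial time.

For hardness, take a two-player game with payoff matrices $A_1,A_2$, shifted to be positive. We use the standard symmetrization
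\[
W=\begin{pmatrix}0&A_1\\A_2^\top&0\end{pmatrix}.
\]
Let $M_{ij}=2+\max_{i',j'}W_{i'j'}-W_{ij}\ge2$ and $\eta_i=1$, and let $y$ solve \eqref{box}. If $y_i=1$, then $(My)_i\ge2$, which forces $y_i=0$. So every $y_i<1$. It follows that $(My)_i\ge1$ for all $i$, with equality when $y_i>0$. Thus $y\ne0$, and every index in its support maximizes $(Wy)_i$. Both halves of $y$ are nonzero, since otherwise $Wy$ would vanish on the support of $y$ and be positive on the other half. After normalization the two halves are best responses to each other in $(A_1,A_2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P1}]
We take the success probability $\theta=a/(1+a)$ as the action. Its cost $d\theta/(1-\theta)$ is strictly convex. Let $V$ be the next date's value function, and let $\Delta V(x,z)=V(x+1,z)-V(x,z)$, with $\Delta V=0$ at $x=-1$ and $x=\bar x$. A firm maximizes $\theta Y(x,z)-d\theta/(1-\theta)$, where
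\begin{equation}\label{Y}
Y(x,z)=\beta\,\mathbb E\big[(1-\delta)\Delta V(x,z')+\delta\,\Delta V(x-1,z')\mid z\big].
\end{equation}
The maximizer is unique and nondecreasing in $Y$. The maximum $\Psi(Y)$ is nondecreasing and $1$-Lipschitz.

(i) Transitions do not depend on the aggregate state, so date-$1$ output $Q_1$ is the same at all leaves. Firms expect the price $\xi(z_t)p$ at all dates $t\ge1$, where $p=P(Q_1)$. One step of value iteration maps $\Delta V$ to
\[
\xi(z)\,p\,[q(x+1)-q(x)]+Y(x,z)-\Psi(Y(x,z))+\Psi(Y(x+1,z)),\qquad 0\le x<\bar x .
\]
This is nondecreasing in $p$ and in $\Delta V$. Iterating from $V=0$ shows that the differences of the value function are nondecreasing in $p$. So are the date-$0$ investments, and so is the resulting output $Q_1(p)$. Hence $p-P(Q_1(p))$ is strictly increasing and has at most one zero.

(ii) Let $\varepsilon>0$ be small and $\lambda\in[5,6]$. Take $\xi\equiv1$, $\beta=\frac12$, $d=8$, $\delta=1-\varepsilon^2$ and $\bar a=\varepsilon/(1-\varepsilon)$, so that $\theta\in[0,\varepsilon]$. Let
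\[
(q(0),\ldots,q(7))=(1,\,3,\,7,\,8,\,11,\,12,\,13,\,\lambda\varepsilon^{-6}).
\]
Initially rungs $2$, $4$ and $5$ have masses $5/20$, $7/20$ and $8/20$. Firms expect a price $p_1$ at date $1$ and $p_2$ at all later dates. The estimates below are uniform in $\lambda$ and in $(p_1,p_2)\in[2,5]^2$.

\textit{Values.} In each period a firm moves up with probability at most $\varepsilon^3$. From rung $7-j$, its expected discounted revenue on the top rung is therefore at most $5q(7)\sum_t2^{-t}\binom tj\varepsilon^{3j}=O(\varepsilon^{3j-6})$. For $t=1,2$, it follows that $0\le V_t(5)=O(1)$. Also $V_t(6)$ and $V_t(7)$ have exact orders $\varepsilon^{-3}$ and $\varepsilon^{-6}$; the lower bound at rung $6$ comes from investing fully once.

Under any policy a firm above rung $0$ moves down with probability $1-O(\varepsilon)$, and its cost per period is $O(\varepsilon)$. So as $\varepsilon\to0$,
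\[
V_2(x)\to p_2v(x)\quad(0\le x\le4),\qquad V_1(x)\to p_1q(x)+\tfrac12p_2v(x-1)\quad(1\le x\le4),
\]
where $(v(0),\ldots,v(4))=(2,4,9,\frac{25}2,\frac{69}4)$ is the discounted output of a firm that slides down the ladder.

\textit{Investments.} By \eqref{Y}, $Y\to\infty$ on rungs $5$ and $6$ at dates $0$ and $1$. On the other rungs that can be occupied at these dates, $Y$ has the following limits.
\begin{center}
\begin{tabular}{cc|c|cc}
Date&Rung&Limit of $Y$&$p^{\rm I}=(2.9,4.3)$&$p^{\rm II}=(3.1,3.7)$\\\hline
0&2&$2p_1+p_2/2$&7.95&8.05\\
0&4&$3p_1/2+7p_2/8$&8.1125&7.8875\\
1&1&$p_2$&4.3&3.7\\
1&2&$5p_2/2$&10.75&9.25\\
1&3&$7p_2/4$&7.525&6.475\\
1&4&$19p_2/8$&10.2125&8.7875
\end{tabular}
\end{center}
Marginal cost tends to $8$ uniformly on $[0,\varepsilon]$. So there are fixed neighborhoods of $p^{\rm I}$ and $p^{\rm II}$ on which, for small $\varepsilon$, every one of these firms invests either fully or not at all. Near $p^{\rm I}$, the rungs that invest at date $0$ are $4$ and $5$. Near $p^{\rm II}$, they are $2$ and $5$. In both cases the rungs that invest at date $1$ are $2$, $4$, $5$ and $6$. Let $Q^{\rm I}$ and $Q^{\rm II}$ be the outputs of these two plans.

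\textit{Market clearing.} Firms that start on rung $5$ produce the same under both plans through date $2$. Only they can reach the top rung by then, and they do so with probability $\varepsilon^6$. Hence
\begin{align*}
Q_1^{\rm I}-Q_1^{\rm II}&=\frac{7\cdot3-5\cdot4}{20}\,\varepsilon+O(\varepsilon^2)=\frac{\varepsilon}{20}+O(\varepsilon^2),\\
Q_2^{\rm II}-Q_2^{\rm I}&=\frac{5\cdot2-7\cdot1}{20}\,\varepsilon+O(\varepsilon^2)=\frac{3\varepsilon}{20}+O(\varepsilon^2),\\
Q_1^{\rm I}-Q_2^{\rm I}&=\frac{159}{20}-\frac{118}{20}-\frac{2\lambda}5+O(\varepsilon),
\end{align*}
and the error terms do not depend on $\lambda$. Choose $\lambda=\frac{41}8+O(\varepsilon)$ so that $Q_1^{\rm I}-Q_2^{\rm I}=0.35\,\varepsilon$, and let
\[
P(Q)=2.9-\frac4\varepsilon\,(Q-Q_1^{\rm I}).
\]
Plan I generates the prices $p^{\rm I}$ exactly, and plan II generates $p^{\rm II}+O(\varepsilon)$. From date $2$ on, let firms act optimally at the frozen price, which does not affect the forecast. For small $\varepsilon$ both plans are $2$-BFE.
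\end{proof}

\begin{proof}[Proof of Proposition~\ref{P2}]
For the annuity rule the objective in $J_N$ is \eqref{pot}, so its maximizers are the $N$-BFE. The same argument works for $J_\infty$, with occupation measures on all pairs $(g,x)$. These form a convex set that is compact in the product topology, and discounting makes the objective continuous. So a rational expectations equilibrium exists and attains $J_\infty$. Its output is unique because $U$ is strictly concave.

The map $Q\mapsto F(Q)$ takes $\mu$-weighted averages over the cells of a partition of the histories, and this partition becomes finer as $N$ grows. Jensen's inequality gives $J_N\ge J_{N+1}\ge J_\infty$. The objectives for $N$ and $\infty$ differ by at most a constant times $\sum_{|g|>N}\mu_g$, so $J_N\to J_\infty$.

Now let demand be linear, and let $C^N$ be the cost in the $N$-BFE. The definition of $\bar Q_h$ gives $\sum_g\mu_gP(F^N_g)(Q_g^N-F_g^N)=0$. Expanding the quadratic $U$ around $F^N_g$, we find that any policy with output $Q$ and cost $C$ has surplus
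\[
\sum_g\mu_gU(Q_g)-C=J_N+\Big[\sum_g\mu_gP(F_g^N)(Q_g-Q_g^N)-(C-C^N)\Big]-\frac\gamma2\sum_g\mu_g(Q_g-F_g^N)^2 .
\]
The bracket is nonpositive because the $N$-BFE is optimal given $F^N$. Taking the rational expectations policy gives the first inequality. For the $N$-BFE itself the bracket is zero and the surplus is at most $J_\infty$, which gives the second.
\end{proof}

\end{document}
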